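# Noise Makes Misspecification Compound: The Limits of On-Policy Distillation Without Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

Online imitation learning can recover a clean expert from noisy feedback using a number of episodes polynomial in the horizon $H$, provided the expert belongs to the learner's policy class. We determine how far this guarantee extends when the expert is only close to the class. For any fixed positive noise level and any budget $n$ above a polynomial threshold, the best approximation ratio attainable with $n$ episodes is of order $1+\sqrt{H/\log^3 n}$. A constant ratio therefore costs $\exp(\Theta(H^{1/3}))$ episodes, whereas without noise its cost is independent of $H$. The lower bound is information-theoretic and holds for two policies, two actions and known uniform noise. When the expert and the class are deterministic, we find exact thresholds. The ratio $3/2$, or $2$ for proper learners, is attainable with horizon-free sample complexity, and every smaller ratio costs $\exp(\Theta(H^{1/3}))$ episodes. All of our upper bounds are logarithmic in the size of the class.

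## 1 Introduction

In imitation learning (IL), a student is trained to reproduce the behavior of an expert on a task of $H$ steps. On-policy distillation (OPD) does this for language models by generating from the student and consulting the teacher at each prefix [1, 17]. If the expert is clean and lies in the student's class $\Pi$, such interaction offers no worst-case advantage over behavior cloning [9]. Attempts to explain its success in practice have therefore examined two departures from this ideal.

The first is *misspecification*: the expert $\pi^\star$ lies outside $\Pi$. The second is *noise*: in the model of Sriraman, Liu, Hsu and Block [20], each expert action is replaced with probability $\eta$ by a draw from a corruption distribution $\nu$.

Neither departure is statistically expensive by itself. Under misspecification alone, a horizon-free number of demonstrations brings the learner within a constant factor of the best policy in $\Pi$ [16, Theorem 3.1]. Under noise alone, offline learning needs exponentially many trajectories, but online learning needs only polynomially many, and a horizon-free number for deterministic policies [20]. Lee, Gil and Kang [11] have since found the optimal online rate.

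These rates for noisy experts assume $\pi^\star\in\Pi$. Distillation into a smaller model generally violates this assumption, as does the language experiment of [20]. We therefore ask: *if some policy in the class is close to the clean expert, can online access to the noisy expert find a comparably good policy?*

Let $\mathrm{OPT}$ be the squared Hellinger distance from the trajectory law of $\pi^\star$ to that of the nearest policy in $\Pi$. A learner has *ratio* $C$ if its expected error is at most $C\cdot\mathrm{OPT}+\varepsilon$. The answer is governed by
$$V=\frac{\eta H}{(1-\eta)^2}.$$

**Theorem 1 (Informal version of Theorems 3 and 4).** *Once $n$ exceeds a fixed polynomial in $V$, $\log|\Pi|$ and $1/\varepsilon$, the optimal ratio with $n$ episodes is $\Theta\big(1+\sqrt{V/\log^3n}\big)$.*

For constant $\eta$, a class may thus contain a policy within $\widetilde O(H^{-1/2})$ of the expert while every learner with polynomially many episodes suffers constant regret. No choice of loss function or rollout policy avoids this.

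Deterministic policies are the most favorable case in [20]. For them a constant ratio is cheap, and we identify the constant.

**Theorem 2 (Informal version of Theorems 5 and 6).** *Suppose $\pi^\star$ and $\Pi$ are deterministic. Ratio $3/2$ is attainable with $O_\eta(\log|\Pi|/\varepsilon^2)$ episodes for every horizon. For each fixed ratio in $[1,3/2)$ and small constant $\varepsilon$, the dependence on the horizon is $\exp(\Theta(V^{1/3}))$. For learners that must output a member of $\Pi$, the same holds with $2$ in place of $3/2$.*

Section 2 gives the model, Section 3 the lower bound, and Section 4 the matching algorithm. Section 5 treats deterministic policies. Section 6 discusses earlier work, including the population recovery problem from which the exponent $1/3$ originates. All proofs are in the appendices.

## 2 Formal Problem Setup and Preliminaries

We work in an episodic Markov decision process (MDP) with horizon $H$, a countable state space and a finite action set $\mathcal A$. States include the time index. A policy $\pi$ induces a law $\mathbb P^\pi$ on trajectories $(s_1,a_1,\dots,s_H,a_H)$, and $J(\pi)$ is its expected total reward. The learner does not observe rewards. It knows a finite class $\Pi$ with $|\Pi|\ge2$, a level $\eta\in[0,1)$ and a corruption policy $\nu$. The expert $\pi^\star$ is an arbitrary policy.

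**Definition 1 (Online IL with a noisy expert [20]).** In each of $n$ episodes the learner rolls out a policy of its choice. At each visited state $s_h$ it then receives an independent label
$$a_h'\sim(1-\eta)\,\pi^\star(\cdot\mid s_h)+\eta\,\nu(\cdot\mid s_h).$$
Finally it outputs a policy $\hat\pi$, which may be history-dependent. The learner is *proper* if $\hat\pi\in\Pi$.

Write $\mathrm D_{\mathrm H^2}(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$, and recall that $\mathrm D_{\mathrm H^2}\le\mathrm{TV}\le\sqrt{2\mathrm D_{\mathrm H^2}}$. We set
$$D(\pi,\pi')=\mathrm D_{\mathrm H^2}(\mathbb P^\pi,\mathbb P^{\pi'}),\qquad \mathrm{OPT}=\min_{\pi\in\Pi}D(\pi^\star,\pi),$$
and let $\bar\pi$ be a minimizer.

**Definition 2 (Approximation ratio).** A learner has ratio $C\ge1$ at accuracy $\varepsilon$ if $\mathbb E\,D(\pi^\star,\hat\pi)\le C\cdot\mathrm{OPT}+\varepsilon$ for every $\pi^\star$.

The symbols $\lesssim$ and $\asymp$ hide universal constants. For a distribution $p$ and a function $\phi$ on $\mathcal A$, we write $p(\phi)=\sum_ap(a)\phi(a)$. Along a given state sequence, $\pi_h$ abbreviates $\pi(\cdot\mid s_h)$.

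Our algorithms do not know the transitions. Our lower bounds hold even if the learner knows them and sees each label before acting, so they also cover offline demonstrations and mixtures of offline and online data.

## 3 Noise Amplifies Misspecification

The lower bound allows the learner to request several independent labels at each state.

**Theorem 3.** *There is a universal constant $c$ with the following property. Let $0<\eta<1$, $H\ge(1-\eta)^{-4}$, $n\ge2$ and $k\ge1$ satisfy $V\ge ck\log^3n$. There are an MDP with two actions, uniform $\nu$, and a class of two policies such that the following holds. For every learner using $n$ episodes and $k$ labels per state, some expert and some reward with total in $\{0,1\}$ satisfy*
$$\mathrm{OPT}\lesssim\sqrt{\frac{k\log^3n}{V}},\qquad \mathbb E\big[J(\pi^\star)-J(\hat\pi)\big]\ge\frac14,\qquad \mathbb E\,D(\pi^\star,\hat\pi)\ge\frac1{32}.$$

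The proof is in Appendix B. One candidate never plays action $1$, and the other plays it about once per episode. Noise perturbs the debiased count of this action by order $\sqrt V$. In the realizable case, averaging over $O(V)$ episodes removes the perturbation.

A misspecified expert can play action $1$ many times on a few exceptional prompts, which biases the average. Without noise the learner could recognize and discard those episodes. We choose them so that they hide in the noise and match about $\log n$ moments between the two hypotheses.

## 4 On-Policy Distillation Attains the Optimal Ratio

All of our upper bounds use the following template, with different scores.

> **Algorithm 1: Exponential weights with debiased scores**
>
> **Require:** class $\Pi$, budget $n$, and a score with second moment at most $\sigma^2$.
>
> 1. Set $w_1=\mathrm{Unif}(\Pi)$ and $\alpha=\sigma^{-1}\sqrt{\log|\Pi|/n}$.
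> 2. For $t=1,\dots,n$:
>    - Draw $\pi_t\sim w_t$, roll it out, and collect labels.
>    - Compute a score $X_t(\pi)$ for every $\pi\in\Pi$.
>    - Set $w_{t+1}(\pi)\propto w_t(\pi)\exp\big(\mathrm{clip}_{[-1,1]}(\alpha X_t(\pi))\big)$.
> 3. Return $\hat\pi=\pi_T$, where $T\sim\mathrm{Unif}([n])$.

**Theorem 4.** *For every integer $d\ge1$ there is a score such that, for every MDP, $\nu$ and $\pi^\star$, Algorithm 1 satisfies*
$$\mathbb E\,D(\pi^\star,\hat\pi)\lesssim\left(1+\sqrt{\frac V{d^3}}\right)\left(\mathrm{OPT}+41^d\sqrt{\frac{\log|\Pi|}{n}}\right).$$

The proof is in Appendix C. To compare two policies robustly, we would like to sum the per-step evidence in an episode and cap the sum. The cap must be smaller than the noise, so it has to act on the unobserved clean evidence. We construct a statistic whose *mean* behaves like such a capped sum. Increasing $d$ lowers the cap and raises the variance.

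With $d=1$, $\mathrm{OPT}=0$ and $V\ge1$, the theorem recovers the rate of [11] for unrestricted corruptions. With $d\asymp1+V^{1/3}$ it gives a constant ratio. The whole tradeoff is tight.

**Corollary 1.** *Let $0<\eta<1$, $H\ge(1-\eta)^{-4}$, $K\ge2$ and $0<\varepsilon\le1/64$. Let $C^\star(n)$ be the infimum of the ratios attainable at accuracy $\varepsilon$ with $n$ episodes, uniformly over MDPs, corruptions and classes of size at most $K$. For a universal constant $c$ and all $n\ge\big(c(1+V)\log K/\varepsilon^2\big)^2$,*
$$C^\star(n)\asymp1+\sqrt{\frac{V}{\log^3n}}.$$

## 5 Exact Thresholds for Deterministic Policies

Suppose now that $\pi^\star$ and all members of $\Pi$ are deterministic. Since constants matter here, we measure error by
$$L(\pi)=\mathrm{TV}(\mathbb P^\pi,\mathbb P^{\pi^\star})=\mathbb P^\pi\big(a_h\ne\pi^\star(s_h)\text{ for some }h\big).$$
For deterministic $\pi$ this equals $D(\pi^\star,\pi)$, so $\mathrm{OPT}=\min_{\pi\in\Pi}L(\pi)$.

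**Theorem 5.** *For every MDP and every $\nu$, the following guarantees are attainable.*

*(a) By a proper learner: $\ \mathbb E L(\hat\pi)\le2\,\mathrm{OPT}+\frac{8}{1-\eta}\sqrt{\log|\Pi|/n}$.*

*(b) By an improper learner: $\ \mathbb E L(\hat\pi)\le\frac32\,\mathrm{OPT}+\frac{11}{(1-\eta)^2}\sqrt{\log|\Pi|/n}$.*

*(c) By a proper learner, for any $\varepsilon\in(0,1]$: $\ \mathbb E L(\hat\pi)\le\mathrm{OPT}+\varepsilon$, with*
$$n=\exp\Big(O\big(\log(4/\varepsilon)+V^{1/3}\log^{2/3}(4/\varepsilon)\big)\Big)\log|\Pi|.$$

Part (a) compares two policies at their first disagreement. Part (b) compares three equally spaced quantiles of the current weights. At most two labels decide whether a given quantile wins, so the variance does not grow with $H$. Neither leading constant can be lowered without paying the price in (c).

**Theorem 6.** *Let $1\le C<3/2$. There are positive constants $\varepsilon,c,V_0,K$, depending only on $C$, such that the following holds whenever $V\ge V_0$ and $H\ge(1-\eta)^{-4}$. Any learner that guarantees $\mathbb E L(\hat\pi)\le C\cdot\mathrm{OPT}+\varepsilon$ on all instances with deterministic policies, two actions, uniform $\nu$ and $|\Pi|\le K$ needs*
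$$n\ge\exp(cV^{1/3}).$$
*For proper learners the same holds for every $1\le C<2$.*

Both theorems are proved in Appendix D. Deterministic policies satisfy the $\kappa$-domination condition of [20] with $\kappa=1$. That condition gives horizon-free rates under realizability, but it does not prevent this lower bound.

## 6 Discussion

Interaction removes the exponential cost of noise when the expert is realizable. Without realizability, a stretched-exponential cost returns as soon as we ask for a good approximation ratio. The table shows the dependence on $H$ for fixed $\eta\in(0,1)$ and small constant $\varepsilon$.

| Policies | Target ratio | Episodes | Reference |
|---|---|---|---|
| Stochastic | $\Theta\big(1+\sqrt{H/\log^3n}\big)$, optimal | $n\ge\mathrm{poly}(H)$ | Corollary 1 |
| Stochastic | Large constant | $\exp(\Theta(H^{1/3}))$ | Theorems 3, 4 |
| Deterministic | At least $3/2$ (proper: $2$) | Horizon-free | Theorem 5(a), (b) |
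| Deterministic | Below $3/2$ (proper: $2$) | $\exp(\Theta(H^{1/3}))$ | Theorems 5(c), 6 |

### 6.1 Limitations

Our algorithms enumerate $\Pi$ and require known $\eta$ and $\nu$. Their guarantees hold in expectation, and the constants in Theorem 4 are large.

The lower bounds concern sampled labels, since a learner given the exact noisy probabilities can subtract the known noise. Theorem 6 uses one label per state, as in [20]. Logarithmically many independent repetitions would reveal a deterministic expert's action. Theorem 3 shows that repetition is far less effective for stochastic experts.

### 6.2 Related Work

**Imitation Learning.** Rohatgi et al. [16] obtain a constant ratio for clean experts using $\rho$-estimation [2]. They also prove barriers for next-token prediction and for efficient algorithms, and Jiang et al. [10] prove a square-root computational barrier for proper learners. Theorem 3 applies to every learner, including improper learners with unlimited computation. Interaction under misspecification is also studied in [12, 21]. The gap between our two thresholds resembles the gap between $3$ and $2$ in density estimation [3]. Ours is caused by noise and disappears at $\eta=0$, by Theorem 5(c).

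**Noisy Expert Feedback.** We use the model of [20]; a margin-based model appears in [18]. The closest upper bound is that of [11], whose optimal rates concern an expert in the class. We follow them in rolling out a draw from exponential weights. Lemma 7 adapts their harmonic-mean overlap argument, which they trace to Dzhaparidze and Valkeila. We also use unbiased noise correction [14], self-play in antisymmetric games [8] and systematic sampling [13].

**Population Recovery and Robust Estimation.** Estimating the probability of one $H$-bit string from noisy samples takes $\exp(\Theta(H^{1/3}\log^{2/3}(1/\varepsilon)))$ samples [7, 15]. The estimator behind Theorem 5(c) is a version of that upper bound, and our use of complex analysis is inspired by those papers. Rates involving $\log^{-3/2}n$ also arise for Gaussian location estimation under one-sided contamination [5]. The interpolation nodes in Lemma 4 come from dual polynomials for OR [4, 19]. Our contributions are the tight ratio for arbitrary policy classes, the two exact thresholds, and the scores that attain them from shared on-policy episodes.

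### 6.3 Future Directions

We have not determined the optimal ratio for stochastic classes as a function of $\kappa$. It is also open whether ratio $3/2$ remains horizon-free when the corruption is unknown.

## A Technical Tools

The three lemmas in this appendix use standard arguments. The first is the usual analysis of exponential weights [6] with clipping.

**Lemma 1.** *Suppose $\mathbb E[X_t(\pi)^2\mid\text{past}]\le\sigma^2$ for all $t$ and $\pi$. Then, for every fixed $\pi\in\Pi$, Algorithm 1 satisfies*
$$\frac1n\sum_{t=1}^n\mathbb E\big[X_t(\pi)-\langle w_t,X_t\rangle\big]\le4\sigma\sqrt{\log|\Pi|/n}.$$

*Proof.* Let $Y_t=\mathrm{clip}_{[-1,1]}(\alpha X_t)$. Since $e^y\le1+y+y^2$ on $[-1,1]$,
$$\sum_tY_t(\pi)-\log|\Pi|\le\sum_t\log\langle w_t,e^{Y_t}\rangle\le\sum_t\langle w_t,Y_t+Y_t^2\rangle.$$
Both $|Y_t-\alpha X_t|$ and $Y_t^2$ are at most $\alpha^2X_t^2$. Hence
$$\alpha\sum_t\mathbb E[X_t(\pi)-\langle w_t,X_t\rangle]\le\log|\Pi|+3n\alpha^2\sigma^2=4\log|\Pi|.\qquad∎$$

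**Lemma 2.** *Fix states $s_1,\dots,s_\ell$ with $\ell\le H$, and functions $\phi_h:\mathcal A\to\mathbb C$ with $|\phi_h|\le1$ and $|\phi_h-1|\le g$. Let*
$$\hat\phi_h=\frac{\phi_h(a_h')-\eta\,\nu_h(\phi_h)}{1-\eta}.$$
*Then $\mathbb E\prod_h\hat\phi_h=\prod_h\pi_h^\star(\phi_h)$ and $\mathbb E|\prod_h\hat\phi_h|^2\le e^{6Vg^2}$.*

*Proof.* The factors are independent and have means $\pi_h^\star(\phi_h)$. The variance formula for a mixture gives
$$\mathbb E|\hat\phi_h|^2=\pi_h^\star(|\phi_h|^2)+\frac{\eta}{1-\eta}\Big(\mathrm{Var}_{\pi_h^\star}\phi_h+|\pi_h^\star(\phi_h)-\nu_h(\phi_h)|^2\Big)+\frac{\eta}{(1-\eta)^2}\mathrm{Var}_{\nu_h}\phi_h.$$
Each variance is at most $g^2$, and the squared difference is at most $4g^2$. So the right side is at most $1+6Vg^2/H$. Multiply over $h$. ∎

**Lemma 3.** *For a policy $p$, let $e_h=\mathrm D_{\mathrm H^2}(p_h,\pi_h^\star)$ and $Y=\min(1,\sum_{h\le H}e_h)$. Then $\mathbb E^pY\le4D(p,\pi^\star)$.*

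*Proof.* Let $R=\prod_h\sqrt{\pi_h^\star(a_h)/p_h(a_h)}$ and $D=D(p,\pi^\star)$. Then $\mathbb E^pR=1-D$ and $\mathbb E^pR^2\le1$, so $\mathbb E^p(1-R)^2\le2D$.

Since $(1-e_h)\exp(e_h)\le1$, successive conditioning gives $\mathbb E^p[R\exp(\sum_he_h)]\le1$. Therefore $\mathbb E^p[RY]\le D$. Finally, $Y\le Y(1+R^2)\le2RY+(1-R)^2$. ∎

## B Proofs from Section 3

### B.1 Two priors that noise makes indistinguishable

Take $\mathcal A=\{0,1\}$ and uniform $\nu$. If the expert plays $1$ with probability $v$, then $\ell$ labels have law $Q_v=\mathrm{Ber}(\eta/2+(1-\eta)v)^{\otimes\ell}$. Write $Q_\mu=\mathbb E_{v\sim\mu}Q_v$.

**Lemma 4.** *Let $H\ge(1-\eta)^{-4}$. Suppose integers $d,k\ge1$ and reals $M\ge8$, $\beta\ge1$ satisfy $200kM^2\beta^2d^3\le V$, and put $u=\beta/H$. Then $u\le1/8$, and there are finitely supported distributions $\mu_0,\mu_1$ on $[0,1]$ such that*
$$\mu_0(\{0\})\ge1-\frac4M,\qquad\mu_1(\{u\})\ge1-\frac4M,\qquad\mathrm{TV}(Q_{\mu_0},Q_{\mu_1})\le4^{-d}\quad\text{for all }\ell\le kH.$$

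*Proof.* Put $\bar v=Md^2u$. Since $M\beta d^2\le(M^2\beta^2d^3)^{2/3}\le V^{2/3}\le H$, we have $\bar v\le1$, and so $u\le1/8$.

On the $d+2$ nodes $\{0,1\}\cup\{Mj^2:1\le j\le d\}$, define
$$c_x=\frac{\prod_{y\ne0}(0-y)}{\prod_{y\ne x}(x-y)},$$
where $y$ ranges over the nodes. These are proportional to divided-difference coefficients, so $\sum_xc_xx^j=0$ for $0\le j\le d$. Direct computation gives $c_0=1$ and
$$c_1=-\prod_{j=1}^d\frac{Mj^2}{Mj^2-1},\qquad|c_{Mj^2}|=\frac{2\,(d!)^2}{(Mj^2-1)(d-j)!\,(d+j)!}\le\frac2{Mj^2-1}.$$
The last bounds sum to at most $\pi^2/(3(M-1))\le4/M$.

The positive and negative parts of $c$ have equal mass, which is at least $1$. Normalize them and multiply the nodes by $u$ to obtain $\mu_0$ and $\mu_1$. These distributions have the required atoms and are supported in $[0,\bar v]$. Their first $d$ moments agree.

Let $\chi=(1-\eta)^2/\big(\frac\eta2(1-\frac\eta2)\big)\le4H/V$. The inner product of $Q_v/Q_0$ and $Q_{v'}/Q_0$ in $L^2(Q_0)$ is $(1+\chi vv')^\ell$. By Cauchy–Schwarz,
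$$\|Q_{\mu_0}-Q_{\mu_1}\|_1^2\le\sum_{j>d}\binom\ell j\chi^j\big(\mathbb E_{\mu_0}v^j-\mathbb E_{\mu_1}v^j\big)^2\le\sum_{j>d}\Big(\frac{e\ell\chi\bar v^2}{j}\Big)^j.$$
Here $\ell\chi\bar v^2\le4kM^2\beta^2d^4/V\le d/50$. The sum is therefore at most $\sum_{j>d}16^{-j}\le16^{-d}$. ∎

### B.2 From priors to experts

All of our hard instances use the same MDP. A prompt $x$ is uniform on $[N]$, and the state at step $h$ is $(x,a_1,\dots,a_{h-1})$. The expert's action distribution depends only on $h$ and on a parameter $\theta_x$. We draw a *world* $i$ uniformly from a finite set. Given $i$, we draw the parameters $\theta_x$ independently across prompts.

**Lemma 5.** *Suppose that, in every world, the labels of one episode on prompt $x$ have a marginal law within total variation $\varrho$ of a reference law depending only on $x$. Let the loss be an average over prompts of terms in $[0,1]$, where the term for $x$ depends only on $i$, $\theta_x$ and the output's behavior on $x$. If every fixed admissible output has expected loss at least $L_0$, then every learner has expected loss at least $L_0-n\varrho-2n^2/N$.*

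*Proof.* Label distributions do not depend on the learner's actions. We may therefore reveal all labels at the start of each episode, and the output becomes a randomized function of the prompts and labels.

The $n$ prompts are distinct except with probability at most $n^2/(2N)$. Condition on distinct prompts. Given $i$, the parameters of unvisited prompts are independent of the output. Redrawing the parameters of visited prompts after training changes the loss by at most $n/N$.

Next replace the training labels by draws from the reference laws, which changes the expected loss by at most $n\varrho$. The output is now independent of the world and of all parameters, so its expected loss is at least $L_0$. ∎

### B.3 Proof of Theorem 3

Take $\beta=1$, $d=\lceil\log_4(100n)\rceil$, $M=\sqrt{V/(200kd^3)}$ and $N=200n^2$. If $c$ is large enough, then $M\ge400$.

For $i\in\{0,1\}$, let $\pi_i$ play $1$ with probability $i/H$ at every state, and let $\Pi=\{\pi_0,\pi_1\}$. In world $i$, draw $\theta_x\sim\mu_i$ from Lemma 4. The expert plays $1$ with probability $\theta_x$ throughout prompt $x$.

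In world $i$, $\mathrm{OPT}$ is at most the fraction of prompts with $\theta_x\ne i/H$. Hence $\mathbb E\,\mathrm{OPT}\le4/M$, and $\mathrm{OPT}\le400/M$ with probability at least $0.99$.

In world $0$, give reward $1$ at the last step if all actions are $0$. In world $1$, give it if some action is $1$. Every fixed policy has average reward $1/2$. Lemma 5, with loss $1-J$ and $\varrho=4^{-d}$, gives $\mathbb EJ(\hat\pi)\le0.52$. On the other hand,
$$\mathbb EJ(\pi^\star)\ge\Big(1-\frac4M\Big)\cdot\frac{1+(1-e^{-1})}2\ge0.8.$$

Regret is at most $1$, so experts with $\mathrm{OPT}>400/M$ contribute at most $0.01$ to the average regret. Some world and some expert with $\mathrm{OPT}\le400/M$ therefore have expected regret at least $1/4$. Regret is at most $\mathrm{TV}\le\sqrt{2D}$, so Jensen's inequality gives $\mathbb ED(\pi^\star,\hat\pi)\ge1/32$. ∎

## C Proofs from Section 4

Throughout this appendix, $A=1+\sqrt{V/d^3}$.

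### C.1 Capping a sum observed through noise

**Lemma 6.** *Fix states $s_1,\dots,s_\ell$ with $\ell\le H$, and functions $\psi_h:\mathcal A\to[-1,1]$. Put*
$$\Theta=\sum_h\pi_h^\star(\psi_h),\qquad U=\sum_h\big(|\pi_h^\star(\psi_h)|+\pi_h^\star(\psi_h^2)\big).$$
*There is a real statistic $\hat f$ of the labels, defined without reference to $\pi^\star$ and with mean $f$, such that:*

1. *replacing every $\psi_h$ by $-\psi_h$ negates $\hat f$;*
2. *$|f|\lesssim A$ and $(\mathbb E\hat f^2)^{1/2}\lesssim41^dA$;*
3. *if $U\le26$, then $|f-\Theta|\le U/100$.*

*Proof.* **A bounded analytic product.** Let $B=10^7A$. For real $x$ and $\operatorname{Re}\zeta\ge1$, set
$$G(\zeta,x)=\frac{-ix}{1-i\zeta x}.$$
For $x\ne0$ we have $1/G=\zeta+i/x$. Hence
$$|G|\le\frac1{\operatorname{Re}\zeta},\qquad|1-G|^2=1-(2\operatorname{Re}\zeta-1)|G|^2\le1.\tag{1}$$
Also $|1-i\zeta x|=|\zeta|\,|\zeta^{-1}-ix|\ge\operatorname{Re}\zeta/|\zeta|$, so
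$$|G+ix|=\frac{|\zeta|x^2}{|1-i\zeta x|}\le\frac{|\zeta|^2x^2}{\operatorname{Re}\zeta}.\tag{2}$$

For $\operatorname{Re}z\ge1$, let $\phi_h(a)=1-G(Az,\psi_h(a)/B)$. With $\hat\phi_h$ as in Lemma 2, define
$$\Phi(z)=\prod_h\pi_h^\star(\phi_h),\qquad\hat\Phi(z)=\prod_h\hat\phi_h.$$
Both are bounded and analytic on this half-plane. Moreover $|\Phi|\le1$ and $\mathbb E\hat\Phi=\Phi$.

**An averaging functional.** Let
$$Z=\binom{d+4}5(2d)^{-5}\ge\frac1{3840},\qquad\mathcal K(z)=\frac1{Zz^6}\Big(1-\frac z{2d}\Big)^{-d}.$$
For $F$ bounded and analytic on $\operatorname{Re}z\ge1$, define
$$\mathcal LF=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}F\mathcal K\,dz=-\frac1{2\pi i}\oint_{|z-2d|=d}F\mathcal K\,dz.\tag{3}$$
The equality follows by closing the line to the right. The residue of $\mathcal K$ at $0$ is $1$, so closing to the left gives $\mathcal L1=1$.

On the line, $|1-z/(2d)|^{-d}\le(1-1/(2d))^{-d}\le2$. Therefore
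$$\frac1{2\pi}\int_{\operatorname{Re}z=1}|z|^4\,|\mathcal K(z)|\,|dz|\le3840.\tag{4}$$
We set $\hat f=B\operatorname{Im}\mathcal L\hat\Phi$, so that $f=B\operatorname{Im}\mathcal L\Phi$.

**Property 1.** We have $G(\bar\zeta,-x)=\overline{G(\zeta,x)}$ and $\mathcal K(\bar z)=\overline{\mathcal K(z)}$. Negating the $\psi_h$ thus conjugates $\mathcal L\hat\Phi$.

**Property 2.** The line integral and (4) give $|f|\le3840B$. For the second moment we use the circle in (3), on which $\operatorname{Re}z\ge d$. There (1) and Lemma 2 give
$$\mathbb E|\hat\Phi(z)|^2\le\exp\big(6V/(Ad)^2\big)\le e^{6d},$$
and $|\mathcal K(z)|\le3840\cdot2^dd^{-6}$. By Minkowski's inequality, $(\mathbb E\hat f^2)^{1/2}\le3840B(2e^3)^d$. Finally $2e^3<41$.

**Property 3.** Let $\operatorname{Re}z=1$ and $g_h=1-\pi_h^\star(\phi_h)$. By (2),
$$|Bg_h+i\pi_h^\star(\psi_h)|\le10^{-7}|z|^2\pi_h^\star(\psi_h^2),\qquad\text{and so}\qquad\sum_h|g_h|\le\frac{|z|^2U}B.$$
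Since $|1-g_h|\le1$, telescoping twice gives $|\prod_h(1-g_h)-1+\sum_hg_h|\le\frac12(\sum_h|g_h|)^2$. Using $1/B\le10^{-7}$, we obtain
$$|B(\Phi(z)-1)-i\Theta|\le10^{-7}|z|^4\,U(1+U/2).$$
Apply $\mathcal L$, take imaginary parts and use (4). For $U\le26$ this gives $|f-\Theta|\le3840\cdot14\cdot10^{-7}U\le U/100$. ∎

### C.2 A symmetric law on histories

Fix two policies $p$ and $q$. At each state define
$$\psi_h=\frac{p_h-q_h}{p_h+q_h},\qquad\Delta_h=\frac12\sum_a\frac{(p_h(a)-q_h(a))^2}{p_h(a)+q_h(a)}\in[0,1],$$
with $0/0=0$. For a history $\xi=(s_1,a_1,\dots,s_h)$, let $S(\xi)=\sum_{j\le h}\Delta_j$. Let $P(\xi)$ and $Q(\xi)$ be its probabilities under $p$ and $q$.

**Lemma 7.** *There is a probability law $\lambda$ on histories, unchanged when $p$ and $q$ are exchanged, such that $S\le2$ on its support and $D(p,q)\le3\,\mathbb E_\lambda S$. It is supported where $P,Q>0$. Along every rollout $\xi_1,\dots,\xi_H$ of $q$, the ratios $\lambda(\xi_h)/Q(\xi_h)$ sum to at most $6$ and can be computed without knowing the transitions.*

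*Proof.* Let $m(x,y)=2xy/(x+y)$ and $m(\xi)=m(P(\xi),Q(\xi))$. For $\xi$ of length $h$, define
$$\mathrm{drop}(\xi)=m(\xi)-\sum_am\big(P(\xi)p_h(a),\,Q(\xi)q_h(a)\big).$$
This is zero if $m(\xi)=0$. Otherwise put $x=P(\xi)/(P(\xi)+Q(\xi))$ and $y=1-x$. Then
$$\mathrm{drop}(\xi)=m(\xi)\sum_a\frac{xy\,(p_h(a)-q_h(a))^2}{xp_h(a)+yq_h(a)}\in[0,\,2m(\xi)\Delta_h].\tag{5}$$
By homogeneity, if $h<H$ then $m(\xi)$ equals $\mathrm{drop}(\xi)$ plus the sum of $m$ over the one-step extensions of $\xi$.

Call $\xi$ *open* if $h<H$ and $S(\xi)<1$. Call it *terminal* if it is not open but all its proper prefixes are. Set $\lambda=\mathrm{drop}$ on open histories, $\lambda=m$ on terminal histories, and $\lambda=0$ elsewhere. This definition is symmetric in $p$ and $q$, and $S\le2$ on the support.

By backward induction, an open or terminal $\xi$ and its extensions have total $\lambda$-mass $m(\xi)$. Thus $\lambda$ is a probability law, and
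$$\mathbb E_\lambda S=\sum_{\xi\text{ open or terminal}}m(\xi)\,\Delta_{h},$$
where $h$ is the length of $\xi$.

Since $m(x,y)\le\sqrt{xy}$, telescoping gives
$$D(p,q)\le1-\sum_\tau m(\mathbb P^p(\tau),\mathbb P^q(\tau))=\sum_\xi\mathrm{drop}(\xi).$$
By (5), open and terminal histories contribute at most $2\mathbb E_\lambda S$. Every other history extends a terminal one with $S\ge1$, so together they contribute at most $\lambda(S\ge1)\le\mathbb E_\lambda S$.

Finally, $m(\xi)\le2Q(\xi)$. Along a rollout, the open histories contribute at most $\sum4\Delta_h\le4$ to the sum of ratios, and the terminal history contributes at most $2$. Transition probabilities cancel in each ratio. ∎

### C.3 Proof of Theorem 4

On a rollout of $q$, give the candidate $p$ the score
$$X(p,q)=\sum_{h=1}^H\frac{\lambda(\xi_h)}{Q(\xi_h)}\,\hat f(\xi_h),$$
where $\hat f(\xi_h)$ is the statistic of Lemma 6 for $\psi_1,\dots,\psi_h$. Its mean is $\Gamma(p,q)=\mathbb E_\lambda f$.

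Exchanging $p$ and $q$ preserves $\lambda$ and negates $\psi$, so $\Gamma(p,q)=-\Gamma(q,p)$. Conditioning on the rollout and applying Minkowski's inequality gives $(\mathbb EX^2)^{1/2}\lesssim41^dA$.

We next bound $\Gamma$ from below. Let $e_h=\mathrm D_{\mathrm H^2}(p_h,\pi_h^\star)$ and write $\sqrt{\pi_h^\star}=\sqrt{p_h}+r_h$, so that $\|r_h\|_2^2=2e_h$. We have $p_h(\psi_h)=\Delta_h$ and $p_h(\psi_h^2)\le2\Delta_h$. Cauchy–Schwarz then gives
$$|\pi_h^\star(\psi_h)-\Delta_h|\le4\sqrt{\Delta_he_h}+2e_h\le\tfrac12\Delta_h+10e_h,\qquad\pi_h^\star(\psi_h^2)\le4\Delta_h+4e_h.$$

For a history of length $h$ in the support of $\lambda$, let $E=\sum_{j\le h}e_j$. Then $\Theta\ge S/2-10E$ and $U\le6S+14E$.

- If $E\le1$, then $U\le26$, and Property 3 gives $f\ge S/3-11E$.
- If $E>1$, we use $|f|\lesssim A$ and $S\le2$.

In both cases $f\ge S/3-c'A\min(1,E)$ for a universal constant $c'$.

Lemma 7 with the two policies exchanged, followed by Lemma 3, gives $\mathbb E_\lambda\min(1,E)\le24D(p,\pi^\star)$. Hence
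$$\Gamma(p,q)\ge\tfrac19D(p,q)-24c'A\,D(p,\pi^\star).\tag{6}$$

Run Algorithm 1 with $X_t(p)=X(p,\pi_t)$. Since $\pi_t\sim w_t$, antisymmetry gives $\mathbb E\langle w_t,X_t\rangle=0$. Lemma 1 and (6), both applied to $\bar\pi$, give
$$\mathbb ED(\bar\pi,\hat\pi)\lesssim A\cdot\mathrm{OPT}+41^dA\sqrt{\log|\Pi|/n}.$$
The theorem follows from $D(\pi^\star,\hat\pi)\le2\,\mathrm{OPT}+2D(\bar\pi,\hat\pi)$. ∎

### C.4 Proof of Corollary 1

For the upper bound, take $d=\lfloor\frac14\log_{41}n\rfloor$, which is at least $1$ for large $c$. Then $d\asymp\log n$. The additive term in Theorem 4 is $O\big(\sqrt{(1+V)\log K}\,n^{-1/4}\big)$, which is at most $\varepsilon$ for large $c$.

For the lower bound, suppose first that Theorem 3 applies with $k=1$. Its expert satisfies $1/32\le C\cdot\mathrm{OPT}+1/64$, so $C\gtrsim\sqrt{V/\log^3n}$. Otherwise $V\lesssim\log^3n$, and $C\ge1$ suffices. ∎

## D Proofs from Section 5

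### D.1 Proof of Theorem 5

Draw in advance the initial state and a successor for every state–action pair, and call this randomness $\omega$. Given $\omega$, each deterministic policy follows a single path. Call the policy *right* if this is the expert's path, so that $L(\pi)=\mathbb P(\pi\text{ is not right})$. The variable
$$\hat z_h(a)=\frac{\mathbb I\{a_h'=a\}-\eta\,\nu_h(a)}{1-\eta}$$
has conditional mean $\mathbb I\{\pi^\star(s_h)=a\}$ and absolute value at most $1/(1-\eta)$.

**Part (a).** On a rollout of $q$, let $h$ be the first step with $p(s_h)\ne q(s_h)$. Score $p$ by $\hat z_h(p(s_h))-\hat z_h(q(s_h))$, or by $0$ if there is no such step.

The mean score is $b(p,q)-b(q,p)$, where $b(p,q)$ is the probability that the two paths split and the expert sides with $p$ at the split. This mean is antisymmetric. Moreover $b(q,p)\le L(p)$, and
$$b(p,q)\ge\mathbb P(p\text{ is right and }q\text{ is not})\ge L(q)-L(p).$$
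The mean score of $\bar\pi$ is thus at least $L(q)-2\,\mathrm{OPT}$. Apply Lemma 1 with $\sigma=2/(1-\eta)$.

**A pruned tree for parts (b) and (c).** Fix positive weights $w$, the randomness $\omega$ and a threshold $\gamma\in(0,1)$. The action sequences of the policies form a tree. The *mass* of a node is the total weight of the policies passing through it. Cut each path at its first node of mass at most $\gamma$, or at depth $H$ if there is none.

Each policy $\pi$ now has a leaf $y=y(\pi)$, of depth $\ell\ge1$ and mass $m_y$. The leaf masses sum to $1$, and the parent of $y$ has mass $m_y^->\gamma$. Along the path to $y$, write $z_h=\mathbb I\{\pi(s_h)=\pi^\star(s_h)\}$.

A rollout of $q\sim w$ passes through the parent of $y$ with probability $m_y^-$. The learner can recognize this event, because the masses along $\pi$'s path are computable for as long as the rollout follows it. On this event the learner sees $s_1,\dots,s_\ell$ and their labels.

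Given a statistic $\hat g(y)$ of these observations, score $\pi$ by $X(\pi)=\hat g(y)/m_y^-$ on this event and by $0$ otherwise. Then
$$\mathbb E[X(\pi)\mid\omega]=\mathbb E[\hat g(y(\pi))\mid\omega],\qquad\mathbb E[X(\pi)^2\mid\omega]\le\gamma^{-1}\,\mathbb E[\hat g(y(\pi))^2\mid\omega].\tag{7}$$

**Part (b): the score.** Take $\gamma=1/3$. Assign $[0,1)$ to the root. Split each node's interval among its children, in a fixed order of actions, into half-open intervals whose lengths are their masses. Let $I_y$ be the interval of leaf $y$, and let $J_y$ be its half-open initial segment of length $\min(m_y,1/3)$.

A point $u\in J_y$ has two *partners*, $u\pm1/3\bmod1$. For each partner outside $I_y$, mark the first step at which it falls outside the nested intervals leading to $y$. Say that $u$ *wins* if $z_h=1$ at every marked step. Define
$$g(y)=\frac3{m_y}\int_{J_y}\ \prod_{h\text{ marked for }u}z_h\ du.$$
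The product runs over at most two distinct steps. Replacing $z_h$ by $\hat z_h(\pi(s_h))$ therefore gives an unbiased estimator $\hat g$ with $|\hat g|\le3/(1-\eta)^2$. By (7), we may take $\sigma=\sqrt{27}/(1-\eta)^2$.

Two partners cannot both win. Indeed, they cannot lie in the same $J_y$. If they lie in $J_y$ and $J_{y'}$, then the step at which $y$ and $y'$ separate is marked for both, and the expert agrees with at most one of the two actions there. The winning points thus have measure at most $1/3$, which gives
$$\sum_ym_y\,g(y)\le1.\tag{8}$$
If $\pi$ is right, every point of $J_{y(\pi)}$ wins, so $g(y(\pi))=\min(3,1/m_{y(\pi)})$.

**Part (b): the output.** Let $F(m)=\frac12\big(3-\min(3,1/m)\big)$. This function is nondecreasing, vanishes on $[0,1/3]$, and has $F(1)=1$. If $m_1,m_2>1/3$ and $s=m_1+m_2\le1$, then
$$F(m_1)+F(m_2)\le3-\frac2s\le F(s).$$
At most two children of a node have mass above $1/3$. So the values of $F$ at the children sum to at most its value at the parent.

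We can therefore define a history-dependent policy $\pi^w$ as follows. At a node of mass $m$ with $F(m)>0$, it moves to each child of mass $m'$ with probability at least $F(m')/F(m)$. Any remaining probability, and its behavior elsewhere, are arbitrary. This policy needs only the observed history, and it reaches each node of mass $m$ with probability at least $F(m)$.

Suppose $\bar\pi$ is right, and let $y=y(\bar\pi)$. Either $F(m_y)=0$, or $y$ is the expert's complete path. In both cases $\pi^w$ errs with conditional probability at most $1-F(m_y)=\frac12(g(y)-1)$. If $\bar\pi$ is not right, the conditional error probability is at most $1\le\frac32+\frac12(g(y)-1)$.

Averaging over $\omega$ and using (7) and (8), we obtain
$$L(\pi^w)\le\tfrac32\,\mathrm{OPT}+\tfrac12\,\mathbb E\big[X(\bar\pi)-\langle w,X\rangle\big].$$
Run Algorithm 1, but return $\pi^{w_T}$. Lemma 1 proves (b), since $2\sqrt{27}<11$.

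**Part (c).** Take $\gamma=\varepsilon/4$ and $g(y)=\prod_{h\le\ell}z_h$. At most one leaf has $g(y)=1$. Either its mass is at most $\gamma$, or all of its policies are right. Hence
$$\sum_ym_y\,g(y)\le w(\{\pi:\pi\text{ is right}\})+\gamma,\qquad g(y(\bar\pi))\ge\mathbb I\{\bar\pi\text{ is right}\}.\tag{9}$$

To estimate $g$, apply Lemma 2 with $\phi_h(a)=1-\mathbb I\{a\ne\pi(s_h)\}/\zeta$, where $\operatorname{Re}\zeta\ge1/2$. The product $\hat\Phi(\zeta)=\prod_h\hat\phi_h$ has mean
$$\Phi(\zeta)=\prod_{h\le\ell}\Big(1-\frac{1-z_h}\zeta\Big).$$
On this half-plane $|\Phi|\le1$, and $\Phi(1)=g(y)$.

Put $t=\log(1/\gamma)$, $b=2+(V/t)^{1/3}$ and $d=\lceil2bt\rceil$. Define
$$\mathcal K(\zeta)=\frac1{\zeta(\zeta-1)}\Big(\frac{b-1}{b-\zeta}\Big)^d,\qquad\hat g(y)=-\operatorname{Re}\left[\frac1{2\pi i}\oint_{|\zeta-b|=b/4}\hat\Phi\,\mathcal K\,d\zeta\right].$$
The only poles of $\Phi\mathcal K$ to the right of $\operatorname{Re}\zeta=1/2$ are at $1$ and $b$. The residue at $1$ is $g(y)$, and the circle encloses only $b$. By the residue theorem,
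$$|\mathbb E\hat g(y)-g(y)|\le\Big(\frac{b-1}{b-1/2}\Big)^d\cdot\frac1{2\pi}\int_{\mathbb R}\frac{dv}{1/4+v^2}\le e^{-d/(2b)}\le\gamma.$$

On the circle, $|\phi_h-1|\le4/(3b)$ and $\frac1{2\pi}\oint|\mathcal K|\,|d\zeta|\le4^d$. Lemma 2 and Minkowski's inequality give
$$\mathbb E\hat g(y)^2\le16^de^{11V/b^2}=\exp\big(O(t+V^{1/3}t^{2/3})\big).$$
By (7), $\sigma^2$ obeys a bound of the same form. By (9) and the bias bound,
$$\mathbb E\big[X(\bar\pi)-\langle w,X\rangle\big]\ge\mathbb E_{\pi\sim w}L(\pi)-\mathrm{OPT}-3\gamma.$$
Lemma 1 with $n\ge16\sigma^2\log|\Pi|/\gamma^2$ completes the proof. ∎

### D.2 Proof of Theorem 6

Fix $\delta\in(0,1/2]$, to be chosen in terms of $C$. Apply Lemma 4 with
$$k=1,\qquad M=4/\delta,\qquad\beta=2\log(1/\delta),\qquad d=\Big\lfloor\big(V/(200M^2\beta^2)\big)^{1/3}\Big\rfloor.$$
For large $V_0$ we have $d\ge1$ and $H\ge2$.

For $j\in\{0,1\}$, let $Z_j$ be the law on $\{0,1\}^{H-1}$ obtained by drawing $v\sim\mu_j$ and then independent $\mathrm{Ber}(v)$ bits. Then
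$$Z_0(\mathbf 0)\ge1-\delta,\qquad\max_zZ_1(z)\le\delta+(1-\beta/H)^{H-1}\le2\delta.$$
The noisy labels of a string drawn from $Z_j$ have law $Q_{\mu_j}$.

We use the MDP of Appendix B.2, with $\theta_x\in\{0,1\}^H$ the expert's action sequence on prompt $x$. Every realized expert is deterministic. Call the first $H-1$ actions the *prefix*. In both constructions below, Lemma 5 applies with $\varrho=4^{-d}$; the reference law is obtained by always drawing the prefix from $Z_0$.

**Arbitrary learners.** For $i\in\{0,1\}$, let $\pi_i$ play $\mathbf 0$ and then $i$. In world $i$, the expert's last action on each prompt is a fair bit. Its prefix is drawn from $Z_0$ if this bit equals $i$, and from $Z_1$ otherwise. Comparing with $\pi_i$ gives $\mathbb E\,\mathrm{OPT}\le(1+\delta)/2$.

Averaged over worlds, each full sequence with prefix $z$ has probability $(Z_0(z)+Z_1(z))/4\le(1+2\delta)/4$. Every fixed policy therefore has expected loss at least $L_0=3/4-\delta/2$. As $\delta\to0$, the ratio of these two bounds tends to $3/2$.

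**Proper learners.** Split the prompts into $K$ equal groups and take $\delta=K^{-2}$. For $i\in[K]$, let $\pi_i$ play $\mathbf 0$, followed by $1$ on group $i$ and by $0$ elsewhere. The expert's last action is always $0$. In world $i$, its prefix is drawn from $Z_1$ on group $i$ and from $Z_0$ elsewhere. Comparing with $\pi_i$ gives $\mathbb E\,\mathrm{OPT}\le1/K+\delta$.

A fixed $\pi_j$ always errs on group $j$. In a world $i\ne j$, it also errs on each prompt of group $i$ with probability at least $1-2\delta$. Its expected loss is thus at least $L_0=(2-1/K-2\delta)/K$. As $K\to\infty$, the ratio of these two bounds tends to $2$.

**Conclusion.** In either case, choose the parameters and $\varepsilon>0$, depending only on $C$, so that $L_0\ge C\,\mathbb E\,\mathrm{OPT}+4\varepsilon$. Suppose $n\le\varepsilon4^d$, and take $N\ge2n^2/\varepsilon$. Lemma 5 gives
$$\mathbb EL(\hat\pi)\ge C\,\mathbb E\,\mathrm{OPT}+2\varepsilon,$$
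so the assumed guarantee fails for some expert. Therefore $n>\varepsilon4^d$, which is at least $\exp(cV^{1/3})$ for suitable $c$ and $V_0$. ∎
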